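\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf A one-step proof of the concentration bounds for SSP Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration theorem of Haque and Borkar for a two time scale iteration modelled on SSP Q-learning. A one-step inequality for a stopped exponential replaces the auxiliary iterates, unrolled noise sums and martingale tail bounds of earlier arguments.
\end{abstract}

\section{Introduction}
Q-learning \cite{Watkins} solves a discounted dynamic programming equation from sampled transitions, and its analysis rests on the contractivity of the Bellman operator. For the average cost criterion this property is lost. One of the two remedies proposed in \cite{ABB}, SSP Q-learning, restores it through a reduction of Bertsekas \cite{Bert} to stochastic shortest path (SSP) problems. The price is a second, slower iteration that estimates the optimal cost. Haque and Borkar \cite{HB} proved a concentration bound for coupled iterations of this type, importing its probabilistic core from \cite{CBD}. Mean square bounds followed in \cite{CHB}, and concentration bounds for more general slow dynamics in \cite{SBM}. The most elementary approach we know of in this area is noise averaging \cite{BC}, developed for contractions with martingale noise in \cite{Chandak} and with Markov noise in \cite{SCMBB}.

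These concentration proofs introduce a second sequence, expand its distance from the iterates as a weighted sum of past noise, and estimate that sum. We show that the theorem of \cite{HB} needs none of these steps. A ball of a weighted max-norm has $2d$ faces. While the error stays inside the ball that the theorem prescribes, contractivity pushes it away from every face. An exponential of the signed distance to a face is therefore almost a supermartingale, and this bounds the probability of leaving the ball.

The tools are classical. Exit estimates from almost-supermartingales go back to Kushner \cite{Kushner} and exponential drift bounds to Hajek \cite{Hajek}. Exponents scaled by the stepsize appear in \cite{LWY,CMZ}, and correcting Markov noise by a Poisson equation is standard \cite{BMP}. Our contribution is to apply them to the faces of the moving ball.

Section II recalls the algorithm, Section III states the theorem, and Section IV proves it. Section V compares the proof with earlier ones and gives two extensions.

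\section{Background}
\subsection{Preliminaries}
Let $\{X_n\}$ be a finite controlled Markov chain with actions $\{Z_n\}$ from a finite set, transition probabilities $p(j|i,u)$ and running cost $k(i,u)$. Suppose that a state $i_0$ is reached from every state under every stationary policy $\mu$. Let $C_\mu$ and $t_\mu\geq1$ be the mean cost and mean duration of a cycle from $i_0$ back to $i_0$. The optimal average cost is $\beta=\min_\mu C_\mu/t_\mu$.

\subsection{SSP Q-learning}
Subtract $\lambda$ from the running cost and stop on entering $i_0$. The resulting Bellman operator on Q-factors is
\[
T_\lambda Q(i,u)=k(i,u)-\lambda+\sum_{j\neq i_0}p(j|i,u)\min_vQ(j,v).
\]
It is a contraction \cite{Tsitsiklis,ABB} for a weighted max-norm
\begin{equation}\label{norm}
\|x\|=\max_{1\leq j\leq d}w_j|x(j)|,\qquad w_j>0,
\end{equation}
where $d$ is the number of state-action pairs. With $f(Q)=\min_uQ(i_0,u)$, its fixed point $Q^*(\lambda)$ satisfies
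\begin{equation}\label{cycle}
f(Q^*(\lambda))=\min_\mu\,(C_\mu-\lambda t_\mu),
\end{equation}
which vanishes exactly at $\lambda=\beta$. SSP Q-learning moves the entry $Q_n(X_n,Z_n)$ towards a one-sample estimate of $T_{\lambda_n}Q_n(X_n,Z_n)$. It also moves $\lambda_n$ slowly in the direction $f(Q_n)$, followed by the projection $\Gamma$ onto an interval $\Lambda=[-g,g]$ containing $\beta$.

\section{Main Result}
The theorem concerns the recursions
\begin{align}
x_{n+1}&=(1-a(n))x_n\nonumber\\
&\quad+a(n)\big(F(x_n,Y_n,\lambda_n)+M_{n+1}(x_n)\big),\label{fast}\\
\lambda_{n+1}&=\Gamma\big(\lambda_n+a'(n)f(x_n)\big),\label{slow}
\end{align}
with $x_n\in\R^d$, $\lambda_n\in\Lambda$ and the norm (\ref{norm}). Let $\{\F_n\}$ be a filtration to which $(x_n,\lambda_n,Y_n)$ is adapted, for instance its own history. The hypotheses are as follows.

\begin{itemize}
\item (A1) $Y_n$ takes values in a finite set $S$, and $P(Y_{n+1}=j|\F_n)=p_{x_n}(j|Y_n)$. Each kernel $p_x$ is irreducible with stationary law $\pi_x$, and $x\mapsto p_x$ is Lipschitz.

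\item (A2) $E[M_{n+1}(x_n)|\F_n]=0$, and each component of $M_{n+1}(x_n)$ has modulus at most $K_0(1+\|x_n\|)$.

\item (A3) $F$ is Lipschitz in $x$, uniformly in its other arguments, and its components are concave in $\lambda\in\R$. For some $\alpha\in(0,1)$ and all $z,\lambda$, the map
\[
x\mapsto\bar F_z(x,\lambda):=\sum_{i\in S}\pi_z(i)F(x,i,\lambda)
\]
is an $\alpha$-contraction whose fixed point $x^*(\lambda)$ does not depend on $z$.

\item (A4) Almost surely, for $x\in\R^d$ and $\lambda\in\Lambda$,
\[
\|F(x,Y_n,\lambda)+M_{n+1}(x)\|\leq K+\alpha\|x\|.
\]

\item (A5) $f$ is $L_4$-Lipschitz. For part (b) of the theorem, there are also $0<L_5\leq L_6$ such that on $\Lambda$,
\[
f(x^*(\lambda))=-\sigma(\lambda)(\lambda-\beta),\quad\sigma(\lambda)\in[L_5,L_6].
\]

\item (A6) From some $N\geq1$ on, $a(n)$ is non-increasing, less than $1$, and satisfies $d_1/n\leq a(n)\leq d_3n^{-d_2}$, where $d_1,d_3>0$ and $0<d_2\leq1$. Also $a'(n)\geq0$ and $\epsilon(n):=a'(n)/a(n)\to0$.
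\end{itemize}

These are the conditions used in \cite{HB}, with (A5) made explicit. The list of assumptions there states the Lipschitz bound for $f$ only along the curve $x^*(\cdot)$ and does not relate $f$ to $\beta$, but the proof \cite[Sec.~IV-B]{HB} invokes all of (A5). Some such link is necessary, since $\lambda_n$ never moves if $f\equiv0$. For SSP Q-learning, (\ref{cycle}) gives $L_5=1$ and $L_6=\max_\mu t_\mu$.

With empty sums equal to zero, put
\begin{gather*}
b_k(n)=\sum_{m=k}^na(m),\qquad b'_k(n)=\sum_{m=k}^na'(m),\\
\beta_k(n)=n^{-d_2}(n/k)^{\max(d_2-d_1,\,0)},\\
\bar\epsilon(n)=\sup_{m\geq n}\epsilon(m),\qquad e_n=x_n-x^*(\lambda_n).
\end{gather*}

\begin{theorem}\label{main}
There are an $N'\geq N$ and finite positive constants $c_1,c_3,c_4,c_5,D$, depending only on $\|x_N\|$ and the data above, with the following property. Let $n\geq n_0\geq N$, $\delta>0$ and
\[
h=\frac{\delta+c_1a(n_0)+c_3\bar\epsilon(n_0)}{1-\alpha}.
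\]
Given $\F_{n_0}$, with probability at least
\begin{equation}\label{prob}
1-2d\sum_{m=n_0+1}^ne^{-D\delta^2/\beta_{n_0}(m)},
\end{equation}
both statements below hold for all $n_0\leq m\leq n$.

(a) The fast iterate satisfies
\begin{equation}\label{A}
\|e_m\|\leq e^{-(1-\alpha)b_{n_0}(m)}\|e_{n_0}\|+h.
\end{equation}

(b) If $n_0\geq N'$, the slow iterate satisfies
\begin{equation}\label{B}
|\lambda_m-\beta|\leq e^{-(1-\alpha)c_4b'_{n_0}(m)}|\lambda_{n_0}-\beta|+c_5h.
\end{equation}
\end{theorem}
\medskip

This contains \cite[Theorem~1]{HB}. There the starting time in (b) is called $\hat n$, and the right side of (\ref{B}) has an additional nonnegative term. Also, $\delta^2$ in (\ref{prob}) is weakened there to $\delta$ when $\delta$ exceeds a threshold $C>1$. The constant $c_2$ of \cite{HB} serves only to define $C$, so we do not need it.

\section{Proof}
We condition on $\F_{n_0}$ throughout, so that $\|x_N\|$ and $\|e_{n_0}\|$ are constants. Write $a_m=a(m)$ and $a'_m=a'(m)$ for $m\geq n_0$. The following lemma is the only probability estimate we need.

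\begin{lemma}\label{exit}
Let $\delta,B>0$. Consider $J$ real adapted sequences $\{s_m\}$, each with $s_{n_0}\leq-\delta$, and let $\tau$ be the first time at which one of them is positive. Suppose that on $\{m<\tau\}$ each satisfies
\begin{equation}\label{drift}
s_{m+1}\leq(1-a_m)s_m+a_m(\zeta_{m+1}-\delta)
\end{equation}
for some $\zeta_{m+1}$ with $|\zeta_{m+1}|\leq B$ and $E[\zeta_{m+1}|\F_m]=0$ on that event. Then
\[
P(\tau\leq n)\leq J\sum_{m=n_0}^{n-1}q_m,\qquad q_m:=e^{-\delta^2/(2B^2a_m)}.
\]
\end{lemma}

\begin{proof}
Since $\tau>n_0$, we may assume $n>n_0$. Put $\theta_m=\delta/(B^2a_m)$, so that $q_m=e^{-\theta_m\delta/2}$. For each sequence let
\[
\Phi_m=\exp\big(\theta_m\min(s_m,0)\big).
\]
As $\theta_{m+1}\geq\theta_m$, we have $\Phi_{m+1}\leq e^{\theta_ms_{m+1}}$. By convexity, a centred variable with $|\zeta|\leq B$ satisfies $Ee^{t\zeta}\leq\cosh(tB)\leq e^{t^2B^2/2}$ (Hoeffding's lemma). For $t=\theta_ma_m$ the last exponent is $a_m\theta_m\delta/2$. Hence on $\{m<\tau\}$, where $s_m\leq0$,
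\begin{align*}
E[\Phi_{m+1}|\F_m]&\leq\exp\big((1-a_m)\theta_ms_m-a_m\theta_m\delta/2\big)\\
&\leq(1-a_m)\Phi_m+a_mq_m,
\end{align*}
again by convexity. Since $\Phi_{n_0}\leq q_{n_0}$, this gives $E\Phi_{n_0+1}\leq q_{n_0}$. Each later step increases $E\Phi_{m\wedge\tau}$ by at most $q_m$, so $E\Phi_{n\wedge\tau}\leq\sum_{m=n_0}^{n-1}q_m$. On $\{\tau\leq n\}$, one of the $J$ nonnegative variables $\Phi_{n\wedge\tau}$ equals $1$. Summing their expectations proves the claim.
\end{proof}

\subsection{Concentration bound for the fast iteration}

\emph{Step 1: boundedness and regularity.}
Let $R=\max(\|x_N\|,K/(1-\alpha))$. If $m\geq N$ and $\|x_m\|\leq R$, then by (A4), $x_{m+1}$ is a convex combination of two vectors of norm at most $R$. Thus $\|x_m\|\leq R$ for all $m\geq N$, and
\begin{equation}\label{incr}
x_{m+1}-x_m=O(a_m),\quad\lambda_{m+1}-\lambda_m=O(a'_m).
\end{equation}
Constants in $O(\cdot)$ depend only on $R$ and the data.

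By (A3), $F$ is bounded on bounded sets. A concave function of modulus at most $A$ on $[-g-1,g+1]$ is $2A$-Lipschitz on $\Lambda$. So $F$ is jointly Lipschitz in $(x,\lambda)$ for $x$ bounded and $\lambda\in\Lambda$. Contractivity gives, for every $x$,
\[
(1-\alpha)\|x^*(\lambda)-x\|\leq\|\bar F_0(x,\lambda)-x\|.
\]
Taking $x=0$ shows that $x^*$ is bounded on $\Lambda$, so $\|e_m\|\leq R_1$ for a constant $R_1$. Taking $x=x^*(\lambda')=\bar F_0(x^*(\lambda'),\lambda')$ then shows that $x^*$ is Lipschitz on $\Lambda$.

\medskip
\emph{Step 2: a one-step identity.}
Fix $i_*\in S$. For given $(x,\lambda)$, consider the Poisson equation in the form
\begin{equation}\label{poisson}
V(i)-\sum_jp_x(j|i)V(j)+V(i_*)=F(x,i,\lambda),
\end{equation}
with unknowns $V(i)\in\R^d$, $i\in S$. Averaging against $\pi_x$ gives $V(i_*)=\bar F_x(x,\lambda)$. In the same way, a solution of the homogeneous system vanishes at $i_*$. It is then harmonic for $p_x$, hence constant by irreducibility, hence zero. The determinant of the system is therefore nonzero, and by compactness it is bounded away from zero on $\|x\|\leq R$. By Cramer's rule, the solution $V(x,\lambda,i)$ is Lipschitz on $\{\|x\|\leq R\}\times\Lambda$. Let $H$ bound its norm there.

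Set $V_m=V(x_m,\lambda_m,Y_m)$ and
\begin{align*}
\xi_{m+1}={}&M_{m+1}(x_m)+V(x_m,\lambda_m,Y_{m+1})\\
&-\sum_jp_{x_m}(j|Y_m)V(x_m,\lambda_m,j).
\end{align*}
By (A1) and (A2), $E[\xi_{m+1}|\F_m]=0$ and $\|\xi_{m+1}\|\leq B$ for a constant $B>0$. By (\ref{poisson}) and (\ref{incr}),
\begin{multline*}
F(x_m,Y_m,\lambda_m)+M_{m+1}(x_m)=\bar F_{x_m}(x_m,\lambda_m)\\
+\xi_{m+1}+V_m-V_{m+1}+O(a_m+a'_m).
\end{multline*}
Insert this in (\ref{fast}) and subtract $x^*(\lambda_{m+1})=x^*(\lambda_m)+O(a'_m)$. Since $a_mV_m=(1-a_m)a_mV_m+O(a_m^2)$, we obtain
\begin{multline}\label{step}
e_{m+1}+a_mV_{m+1}=(1-a_m)(e_m+a_mV_m)\\
+a_m(\xi_{m+1}+\Delta_m),
\end{multline}
where $\Delta_m=\bar F_{x_m}(x_m,\lambda_m)-x^*(\lambda_m)+O(a_m+\epsilon(m))$. By (A3), there is a constant $c>0$ such that
\begin{equation}\label{Delta}
\|\Delta_m\|\leq\alpha\|e_m\|+c\,(a_m+\epsilon(m)).
\end{equation}

\medskip
\emph{Step 3: the faces of the ball.}
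Take $c_1=c+2H+R_1$ and $c_3=c$. Put $\eta=c_1a_{n_0}+c_3\bar\epsilon(n_0)$, so that $(1-\alpha)h=\delta+\eta$. Write the right side of (\ref{A}) as $r_m=\rho_m+h$. We have $\rho_{m+1}=e^{-(1-\alpha)a_{m+1}}\rho_m\geq(1-(1-\alpha)a_m)\rho_m$, and so
\begin{equation}\label{radius}
r_{m+1}\geq(1-a_m)r_m+a_m(\alpha r_m+\delta+\eta).
\end{equation}

The norm is the maximum of the $2d$ linear functionals $\ell(x)=\pm w_jx(j)$. For each of them define
\[
s_m=\ell(e_m)+a_m\big(\ell(V_m)+H\big)-r_m,
\]
and let $\tau$ be the first time at which one of these sequences is positive. Since $0\leq\ell(V_m)+H\leq2H$,
\begin{equation}\label{inside}
\|e_m\|\leq r_m\quad\text{for }n_0\leq m<\tau.
\end{equation}

We check the hypotheses of Lemma \ref{exit}. From $r_{n_0}\geq(1-a_{n_0})\|e_{n_0}\|+\delta+\eta$ we get
\[
s_{n_0}\leq a_{n_0}(R_1+2H)-\delta-\eta\leq-\delta.
\]
Using $a_{m+1}\leq a_m$, and then (\ref{step}) and (\ref{radius}),
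\begin{align*}
s_{m+1}&\leq\ell(e_{m+1}+a_mV_{m+1})+a_mH-r_{m+1}\\
&\leq(1-a_m)s_m+a_m\big(\ell(\xi_{m+1})-\delta\big)\\
&\quad+a_m\big[\ell(\Delta_m)+a_mH-\alpha r_m-\eta\big].
\end{align*}
For $m<\tau$ the square bracket is at most zero, by (\ref{Delta}) and (\ref{inside}). Thus (\ref{drift}) holds with $\zeta_{m+1}=\ell(\xi_{m+1})$, and the lemma applies with $J=2d$. Finally,
\[
a_m\leq2d_3(m+1)^{-d_2}\leq2d_3\,\beta_{n_0}(m+1),
\]
so $P(\tau>n)$ is at least (\ref{prob}) with $D=1/(4d_3B^2)$. Together with (\ref{inside}), this proves (a).

\subsection{Concentration bound for the slow iteration}
We argue pathwise on the same event $\{\tau>n\}$. Choose $N'\geq N$ such that $L_6a'(m)\leq1$ for $m\geq N'$, and let $N'\leq n_0\leq m\leq n$. The map $\Gamma$ is nonexpansive and fixes $\beta$, so (A5) and (\ref{inside}) give
\[
|\lambda_{m+1}-\beta|\leq(1-L_5a'_m)|\lambda_m-\beta|+L_4a'_m(h+\rho_m).
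\]
By induction on $m$,
\begin{multline*}
|\lambda_m-\beta|\leq e^{-L_5b'_{n_0}(m-1)}|\lambda_{n_0}-\beta|\\
+\frac{L_4}{L_5}h+L_4\sum_{j=n_0}^{m-1}a'_j\rho_j.
\end{multline*}
The series $\sum_{j\geq n_0}a_je^{-(1-\alpha)b_{n_0}(j)}$ is a lower Riemann sum for $\int_0^\infty e^{-(1-\alpha)t}dt$. Therefore
\begin{equation}\label{riemann}
\sum_{j\geq n_0}a'_j\rho_j\leq\frac{R_1\bar\epsilon(n_0)}{1-\alpha}\leq\frac{R_1}{c_3}h.
\end{equation}
Replacing $b'_{n_0}(m-1)$ by $b'_{n_0}(m)$ lowers the first term by at most $2gL_5a'_m\leq2gL_5h/c_3$. Hence (\ref{B}) holds with
\[
c_4=\frac{L_5}{1-\alpha},\qquad c_5=\frac{L_4}{L_5}+\frac{L_4R_1+2gL_5}{c_3},
\]
and Theorem \ref{main} is proved. \hfill$\blacksquare$

\section{Comparison with Earlier Proofs and Extensions}
\subsection{Earlier proofs}
The argument of \cite{HB}, including the part taken from \cite{CBD}, compares $x_n$ with a noiseless iteration and expands the difference with weights $a_j\prod_{i=j+1}^m(1-a_i)$. It then sums the Poisson terms by parts, estimates the largest weight, applies a tail inequality for weighted martingale sums at every time, and solves two further recursions to reach (a). The analysis of the fast iterate in \cite{SBM} uses a similar comparison on blocks.

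Noise averaging \cite{Chandak,SCMBB} shortens the comparison. It still requires an auxiliary sequence, a tail bound for its weighted-sum expansion, and a transfer of that bound to $x_n$. Those two papers treat a single time scale, and they obtain decaying error radii, which we do not pursue.

The proof above keeps the Poisson equation and the Lipschitz property of $x^*$. Lemma \ref{exit} and Step 3 replace all the other operations just listed, and no martingale concentration theorem is quoted. The bound $a(n)\geq d_1/n$ is used only to know that $a(n)>0$.

Estimate (\ref{riemann}) also supplies a missing step. In \cite[Sec.~IV-B]{HB} the decreasing transient $\rho_j$ is taken out of a weighted sum at its final, smallest value. By (\ref{riemann}), its whole contribution can instead be absorbed in $c_5h$.

\subsection{Extensions}
Neither of the following is needed for Theorem \ref{main}.

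\begin{corollary}
Theorem \ref{main} holds for every norm on $\R^d$.
\end{corollary}

\begin{proof}
Only Step 3 used (\ref{norm}). Let $\ell$ there range over the dual unit ball. Then (\ref{inside}) and (\ref{drift}) still hold pathwise. To return to finitely many sequences, we borrow the averaged noise of \cite{BC,Chandak}: $W_{n_0}=0$ and $W_{m+1}=(1-a_m)W_m+a_m\xi_{m+1}$. By induction, $s_m\leq\ell(W_m)-\delta$ for $m\leq\tau$. Choose $\kappa$ with $\|x\|\leq\kappa\max_j|x(j)|$. If $\tau\leq n$, one of the $2d$ sequences $\pm\kappa W_m(j)-\delta$ is positive by time $n$. These satisfy (\ref{drift}) with equality, so Lemma \ref{exit} applies to them with a new constant $B$.
\end{proof}

The asynchronous algorithm of Section II has $Y_n=(X_n,Z_n)$ and
\[
F^{i,u}(Q,y,\lambda)=\begin{cases}T_\lambda Q(i,u),&y=(i,u),\\ Q(i,u),&\text{otherwise.}\end{cases}
\]
Because the entries that are not updated are simply copied, (A4) fails for large $Q$ when $d\geq2$. Stopping at $\tau$ lets us dispense with it. Localizing at a first failure is also the device of \cite{Chandak}, where its use for SSP Q-learning is suggested.

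\begin{corollary}\label{local}
Drop (A4) and fix $R_0>0$. With constants depending on $R_0$ in place of $\|x_N\|$, Theorem \ref{main} holds on the event $\{\|e_{n_0}\|\leq R_0\}$ whenever $h\leq R_0$.
\end{corollary}

\begin{proof}
The bounds on $F$ and $x^*$ in Step 1 did not use (A4). Together with (A2), they yield an $R$ with the following property: if $\|e_m\|\leq2R_0$, then $x_m$ and $F(x_m,Y_m,\lambda_m)+M_{m+1}(x_m)$, and hence $x_{m+1}$, have norm at most $R$. Define all constants using this $R$. Now $\|x_{n_0}\|\leq R$. If $\|x_m\|\leq R$ and $m<\tau$, then $\|e_m\|\leq r_m\leq2R_0$ as in (\ref{inside}), so $\|x_{m+1}\|\leq R$. By induction, the estimates of Section IV hold at every step $m<\tau$, and no other steps were used.
\end{proof}

Corollary \ref{local} covers SSP Q-learning under a fixed randomized sampling policy that makes $\{Y_n\}$ irreducible on the state-action pairs. Indeed, (A1) and (A2) are immediate, and (A5) follows from (\ref{cycle}). If $T_\lambda$ has contraction factor $\alpha_0$ and $\pi$ is the stationary law of $\{Y_n\}$, then $\bar F(Q,\lambda)=Q+\mathrm{diag}(\pi)(T_\lambda Q-Q)$. Thus (A3) holds with $\alpha=1-(1-\alpha_0)\min_y\pi(y)$.

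\end{document}
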